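# Exponential family regression from a single shuffled block: a threshold at variance exponent 2/3 and the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two files are linked only up to $K$ blocks of $m$ records, the Lahiri–Larsen estimator of a generalized linear model has variance of order $1/K$, however large $m$ is. We ask whether any method can do better for Gaussian predictors, where the marginal law of the response says nothing about the direction of the regression vector. The answer depends on the exponential family. For Gaussian, binomial, Gamma and negative binomial response, $1/K$ is the minimax rate. For Poisson response, one completely shuffled block suffices for consistency at any fixed signal strength. More generally, for canonical link and a variance function growing like $\mu^p$, one block suffices if and only if $p\ge 2/3$. Throughout this range, including the critical case, we determine the minimax risk with its exact constant as $m\to\infty$, for any number of blocks.

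*Keywords:* Record linkage, Broken Sample Problem, Generalized linear models, Fisher information, Minimax estimation

## 1 Introduction

If two files are linked on blocking variables alone, the analyst learns which group of responses belongs to which group of predictors, but not the pairing within groups. Wang, Ben-David and Slawski [1, §4] examine the Lahiri–Larsen (LL) estimator [2, 3] for generalized linear models (GLMs) in this setting. They find a covariance of order $1/K$, where $K$ is the number of blocks, and count it as a drawback that consistency needs $K\to\infty$. Is this a limitation of the estimator or of the data? Does the answer depend on the exponential family?

The question is sharpest for Gaussian predictors. For other designs, the marginal law of the response can be informative about the direction of the regression vector [4, 5]. For Gaussian predictors it is not, so the direction must be learned from the dependence between the two files. In the linear model, the known guarantees for a single block require vanishing noise [6, 7]. One might expect the same of all GLMs. This turns out to be false.

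**Contributions.** Consider Poisson regression in fixed dimension $d\ge2$, with intercept $\beta_0$, a regression vector of norm $b>0$, and $K$ blocks of size $m\to\infty$. We show that the minimax mean squared error is

$$
(1+o(1))\,\frac{6\sqrt\pi}{\zeta(3/2)}\cdot\frac{d-1}{K}\cdot\exp\Big\{-\frac32\Big(\beta_0+b\sqrt{2\log m}-\frac{b^2}{2}\Big)\Big\},\tag{1}
$$

where $\zeta$ is the Riemann zeta function. This tends to zero even for $K=1$. Formula (1) is a special case of a result for variance functions growing like $\mu^p$ with $p\ge2/3$. The upper bound comes from a minimum distance estimator that never estimates the permutation (Theorem 1). The lower bound comes from the asymptotics of the Fisher information of a shuffled block (Theorem 2). For $p<2/3$, and for the other standard GLMs, the risk is of order $1/K$ uniformly in $m$ (Theorem 3).

**Related work.** The Fisher information of a broken sample was first studied by DeGroot and Goel [8], for the bivariate normal law. Bai and Hsing [9] and Jiao, Wu and Xu [10] show that a *known* joint law can be distinguished consistently from independence exactly when its $\chi^2$-information is infinite or its maximal correlation is one. Their criterion shows that one broken sample can carry unbounded evidence. It does not yield an estimator of an unknown direction, or a rate.

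The closest work is that of Gong, Wu and Xu [7]. For the shuffled linear model in low dimension, they locate an all-or-nothing transition at a vanishing noise level. For many blocks, Bi, Schmitzer and Stier [11] obtain rates in $K$ that are uniform in $m$, assuming bounded density ratios. Chen et al. [12] show that $K$ is the effective sample size in a distribution-free sense. Permuted GLMs are also studied in [13], with a focus on multivariate response and permutation recovery. None of these works gives a risk that vanishes with the block size in a fixed model whose marginals do not identify the parameter.

Several ideas below are borrowed. Comparing the histogram fluctuations of the two files is the basis of tests in [7, 10]. Our criterion is a blockwise, weighted form of kernel minimum distance regression, cf. [14]. The lower bound exhibits a representative of the score with small norm, in the spirit of the variational formula for Fisher information in [15] and of Thomson's principle for electrical flows.

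### 1.1 Problem Statement

Let $(\mathbf x_i,y_i^*)$, $1\le i\le n=Km$, be i.i.d., with $\mathbf x_i\sim N(0,I_d)$. Given $\mathbf x_i$, the response has law $P_{\eta_i^*}$ with $\eta_i^*=\beta_0^*+\mathbf x_i^\top\beta^*$. Unless stated otherwise, the link is canonical:

$$
P_\eta(dy)=\exp\{y\eta-\psi(\eta)\}\,\nu(dy),\qquad\eta\in\mathbb R,\tag{2}
$$

with $\nu$ nondegenerate. A known dispersion parameter can be absorbed by rescaling $y$, and a Gaussian design with known mean and covariance can be standardized.

The indices are partitioned into known blocks $G_1,\dots,G_K$ of size $m$. We observe $\mathbf x_i$ and $y_i=y^*_{\pi^*(i)}$, where the unknown permutation $\pi^*$ maps each block to itself. The case $K=1$ is completely shuffled regression. Put $\theta^*=(\beta_0^*,b^*)$ with $b^*=\|\beta^*\|$, and define

$$
\mathcal R(K,m)=\inf_{\widehat\beta}\ \sup_{\|\beta^*\|=b^*}\ \sup_{\pi^*}\ \mathbf E\|\widehat\beta-\beta^*\|^2 .
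$$

The infimum includes estimators that know $\theta^*$. The estimator of §2 does not need to know it.

**Outline.** The estimator is presented and analyzed in §2. Lower bounds are given in §3, and a comparison with the LL method in §4. We conclude in §5. Proofs are in the appendices.

### 1.2 Notation

We write $v=\psi''$, and $V$ for the variance function, so that $V(\psi'(\eta))=v(\eta)$. Expectation under $P_\eta$ is $\mathbf E_\eta$. The $N(0,r)$ density is $\varphi_r$, and $\varphi=\varphi_1$. The norms of $\mathbb R^d$ and $L^2(\mathbb R)$ are both written $\|\cdot\|$, while $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The Fourier transform is $\widehat k(\omega)=\int e^{i\omega s}k(s)\,ds$. Positive constants $c,C$ may change from line to line and never depend on $K$ or $m$. Unless stated otherwise, limits refer to $m\to\infty$ with $K=K_m\ge1$ arbitrary.

## 2 Estimation of the regression parameter

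### 2.1 Approach

We work on the variance-stabilized scale. Let

$$
t(\eta)=\int_0^\eta\sqrt{v(s)}\,ds,\qquad T=t(\eta),\qquad S=t\big((\psi')^{-1}(y\vee\psi'(0))\big),
$$

and write $\bar v(t(\eta))=v(\eta)$. For $\theta=(\beta_0,b)$, let $f_\theta$ be the density of $T$ when $\eta\sim N(\beta_0,b^2)$:

$$
f_\theta(t(\eta))=\frac{\varphi(z)}{b\sqrt{v(\eta)}},\qquad z=\frac{\eta-\beta_0}{b}.
$$

The following heuristic motivates the estimator. In the upper tail, $S$ is approximately $T$ plus standard normal noise. Within a block, the random fluctuations of the histogram of $T$ therefore reappear, blurred, in the histogram of $S$. Rotating $\beta$ by a small distance $\delta$ moves each $T$ by about $\delta\sqrt{\bar v}$. So each unit interval containing many records should contribute information of order $\bar v$, up to the point $\tau$ where the records run out. This requires the slope of $\log f_\theta$ to stay bounded, since otherwise large responses come mostly from noise. The slope is of order $\eta/\sqrt{v(\eta)}$, and for $V(\mu)\asymp\mu^p$ it is bounded exactly when $p\ge2/3$.

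The estimator has two steps. Let $\Theta\subset\mathbb R\times(0,\infty)$ be a nondegenerate compact rectangle containing $\theta^*$.

*Step 1.* Let $F_\theta$ be the marginal distribution function of the response. Choose $\widetilde\theta=(\widetilde\beta_0,\widetilde b)\in\Theta\cap n^{-1/2}\mathbb Z^2$ to minimize the Kolmogorov distance between $F_\theta$ and the empirical distribution function of all responses.

*Step 2.* Fix nonzero continuous functions $\chi$ and $k$, where $\chi$ has compact support in $(0,1)$ and $k$ is even with compact support in $\mathbb R$. With the cutoff $\tau_\theta$ given in (4) below, define the $L^2(\mathbb R)$-valued features

$$
\Phi_\theta(y)=w_\theta(S)\,k(\cdot-S),\qquad w_\theta(s)=\frac{\chi(s/\tau_\theta)}{\sqrt{mf_\theta(s)}},\qquad \bar\Phi_\theta(\eta)=\mathbf E_\eta\Phi_\theta(y).
$$

For unit vectors $u$, set

$$
D_\theta(u)=\sum_{j=1}^K\Big\|\sum_{i\in G_j}\big\{\Phi_\theta(y_i)-\bar\Phi_\theta(\beta_0+b\,\mathbf x_i^\top u)\big\}\Big\|^2.\tag{3}
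$$

The estimator is $\widehat\beta=\widetilde b\,\widehat u$, where $\widehat u$ minimizes $D_{\widetilde\theta}$. It compares observed and fitted smoothed histograms block by block, and its value does not depend on $\pi^*$.

### 2.2 Computation

The criterion (3) is not convex, but it involves no search over permutations. Appendix A shows that it suffices to minimize it over a grid on the sphere of mesh $o((K\mathcal I_m)^{-1/2})$, where $\mathcal I_m=m^{o(1)}$ is defined in (5). For bounded $K$, this takes $n^{1+o(1)}$ evaluations of $\bar\Phi_{\widetilde\theta}$.

### 2.3 Analysis

**Assumptions and Conditions.**

* **(A)** The predictors are $N(0,I_d)$. The dimension $d\ge2$ and the parameter $\theta^*$, with $b^*>0$, are fixed.
* **(V)** In (2), $\psi$ is finite on $\mathbb R$, and $\nu$ has unbounded support contained in $[0,\infty)$. For some $a>0$ and $0<p\le1$, we have $V'(\mu)\sim ap\,\mu^{p-1}$ as $\mu\to\infty$.

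The Poisson family satisfies (V) with $a=p=1$. Exponents $p>1$ are incompatible with $\psi$ being finite on $\mathbb R$, since $d\eta=d\mu/V$. Every $p\in(0,1)$ occurs. Indeed, for $\nu(dy)=\exp\{-y^{2-p}/(2-p)\}\,dy$ on $[0,\infty)$, Laplace's method gives $\psi''\sim\mu^p/(1-p)$ and $\psi'''\sim p\mu^{2p-1}/(1-p)^2$, and $V'=\psi'''/\psi''$.

For $p\ge2/3$, define

$$
\eta_m=\beta_0+b\sqrt{2\log m}-\frac{ab^2}{2}\,\mathbb I(p=1),\qquad \tau_\theta=t(\eta_m),\qquad \lambda=\frac{3}{a^{3/2}b^2}\,\mathbb I(p=\tfrac23),\qquad\rho=\frac{2p}{2-p}.\tag{4}
$$

From now on $\eta_m$ and $\lambda$ are evaluated at $\theta^*$. With $\mathcal E=\mathcal E(\omega)=\omega^2+\lambda^2/4$, put

$$
\gamma(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{\mathcal E}{e^{\mathcal E}-1}\,d\omega,\qquad \mathcal I_m=\gamma(\lambda)\,\frac{\sqrt a\;\psi'(\eta_m)^{1+p/2}}{1+p/2}.\tag{5}
$$

Expanding the integrand in a geometric series gives $\gamma(0)=\zeta(3/2)/(4\sqrt\pi)$. Finally, let

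$$
B=\int_0^1\chi^2\sigma^\rho d\sigma\int\widehat k^2\,\mathcal Ee^{-\mathcal E}\frac{d\omega}{2\pi},\qquad
\Gamma=\int_0^1\chi^4\sigma^\rho d\sigma\int\widehat k^4\,\mathcal Ee^{-\mathcal E}(1-e^{-\mathcal E})\frac{d\omega}{2\pi},\qquad
\mathrm{eff}=\frac{(1+\rho)B^2}{\gamma(\lambda)\,\Gamma}.
$$

**Theorem 1.** *Suppose that (A) and (V) hold with $p\ge2/3$. Then, uniformly in $\pi^*$ and in $u^*=\beta^*/b^*$,*

$$
\sqrt{\mathrm{eff}\cdot K\mathcal I_m}\,(\widehat\beta-\beta^*)\ \Rightarrow\ N(0,I_d-u^*u^{*\top}),\qquad \mathrm{eff}\cdot K\mathcal I_m\,\mathbf E\|\widehat\beta-\beta^*\|^2\to d-1 .
$$

*The supremum of $\mathrm{eff}$ over all choices of $\chi$ and $k$ equals one.*

Efficiency close to one is obtained with $\chi\approx1$ and $\widehat k^2\approx(1-e^{-\mathcal E})^{-1}$. For $p>2/3$, this choice involves no unknown parameter.

## 3 Lower bounds

The next result shows that $\mathcal I_m$ cannot be improved.

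**Theorem 2.** *Suppose that (A) and (V) hold with $p\ge2/3$. Let $J_m$ be the Fisher information of one uniformly shuffled block, in a unit direction orthogonal to $\beta^*$. Then $J_m/\mathcal I_m\to1$, and*

$$
\mathcal R(K,m)=(1+o(1))\,\frac{d-1}{K\,\mathcal I_m}.
$$

For Poisson response this is (1). For $2/3\le p<1$ we have $\mathcal I_m\asymp(\log m)^{(2+p)/(4-4p)}$, which is $(\log m)^2$ at the critical exponent. Below that exponent, large blocks bring no gain in rate.

**Theorem 3.** *Suppose that (A) holds and that either*

* *(a) the model is (2), with $\psi$ finite on $\mathbb R$ and $v(\eta)=o(\eta^2/\log|\eta|)$ as $|\eta|\to\infty$, or*
* *(b) the response is Gamma or negative binomial, with log link and fixed shape parameter.*

*Then $c/K\le\mathcal R(K,m)\le C/K$ for all $K,m\ge1$.*

Case (a) covers linear, logistic and binomial regression. It also covers (V) with $p<2/3$, where $v$ is bounded on $(-\infty,0]$ and $v(\eta)\asymp\eta^{p/(1-p)}$ as $\eta\to\infty$. Consequently, **under (A) and (V), completely shuffled regression can be estimated consistently if and only if $p\ge2/3$.**

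## 4 Comparison to the Lahiri–Larsen method

With $\bar{\mathbf x}_j$ the mean predictor in block $j$, the LL estimating equation considered in [1] is

$$
\sum_{j=1}^K\begin{pmatrix}1\\ \bar{\mathbf x}_j\end{pmatrix}\sum_{i\in G_j}\{y_i-\psi'(\beta_0+\mathbf x_i^\top\beta)\}=0 .
$$

Consider its component in a unit direction orthogonal to $\beta^*$. Under (A), both its variance and its expected negative derivative in that direction equal $K\,\mathbf Ev(\eta^*)$, and cross terms vanish by symmetry. The sandwich variance in that direction is therefore $1/(K\,\mathbf Ev(\eta^*))$ for every $m$. The LL method thus extracts from each block the information of one correctly linked record.

For the families in Theorem 3, this order is optimal, and the need for $K\to\infty$ is a property of the data. For $p\ge2/3$, the LL method loses the unbounded factor $\mathcal I_m/\mathbf Ev(\eta^*)$.

The gain does not come from the few extreme records that can be matched individually. By Appendix B, all records with $T>(1-\delta)\tau_{\theta^*}$ together carry only a fraction $O(\delta)$ of the information. Below that level, the expected number of records within one noise standard deviation of any given record diverges.

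The gain does rely on the model being correct in the upper tail. By Theorem 3(b), any fixed amount of negative binomial overdispersion removes it. The LL equation, in contrast, remains unbiased whenever the mean is correctly specified.

## 5 Conclusion

For Gaussian predictors, the growth of the variance function decides whether the number of blocks limits the accuracy of post-linkage regression. The threshold exponent is $2/3$, and Poisson regression lies above it. The exact risk formula is asymptotic, and we make no claim about its accuracy at moderate block sizes. Growing dimension, an unknown design covariance, and overdispersion that vanishes with $m$ remain open.

## A Proof of Theorem 1

The lemmas of this section are proved in Appendix D. We may take $\pi^*$ to be the identity, and no bound will depend on $u^*$. Write

$$
f=f_{\theta^*},\qquad\tau=\tau_{\theta^*},\qquad v_m=v(\eta_m),\qquad h=v_m^{-1/2},\qquad N=K\tau .
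$$

**Lemma A.1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) The function $v$ is bounded on $(-\infty,0]$, and $1+v(\eta+s)\le C(1+v(\eta))$ for $|s|\le3$. Each moment of $(y-\psi'(\eta))/\sqrt{1+v(\eta)}$ under $P_\eta$ is bounded in $\eta$. Moreover, $\bar v(t)\sim ct^\rho$ as $t\to\infty$, and $\eta/(b^{*2}\sqrt{v(\eta)})\to\lambda$ as $\eta\to\infty$.*

*(b) The derivative $(\log f_\theta)'$ is bounded on $[0,\infty)$, uniformly over $\Theta$, and $(\log f)'(t)\to-\lambda$ as $t\to\infty$.*

*(c) Let $\xi=(y-\psi'(\eta))/\sqrt{v(\eta)}$. As $\eta\to\infty$, we have $v(\eta+s/\sqrt{v(\eta)})/v(\eta)\to1$ and $\log\mathbf E_\eta e^{s\xi}\to s^2/2$ locally uniformly in $s$, and $S-T-\xi\to0$ in probability. For all $\eta$ and $r>0$,*

$$
P_\eta(|S-(T\vee0)|>r)\le2e^{-cr^2}.
$$

*(d) For fixed $\delta\in(0,1)$,*

$$
\inf_{0\le t\le(1-\delta)\tau}mf(t)\to\infty,\qquad m\,\mathbf E[v(\eta^*)\,\mathbb I(T>(1+\delta)\tau)]=o(v_m^{3/2}).
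$$

Since $1\le\rho\le2$ and $\bar v\,dt=\sqrt V\,d\mu$, we have

$$
\sqrt{\log m}\lesssim h^{-1}\lesssim\tau\le e^{C\sqrt{\log m}},\qquad \mathcal I_m\sim\gamma(\lambda)\int_0^\tau\bar v\,dt\sim\frac{\gamma(\lambda)\,\tau v_m}{1+\rho}.\tag{6}
$$

**Lemma A.2.** *For all $r>0$, $\mathbf P(\sqrt n\,\|\widetilde\theta-\theta^*\|>r)\le Ce^{-cr^2}$.*

Let $\Theta_n$ be the set of grid points within $n^{-1/2}\log N$ of $\theta^*$. It has $O(\log^2N)$ elements, all within $O(m^{-1/3})$ of $\theta^*$. We first analyze $D=D_\theta$ for deterministic $\theta=(\beta_0,b)\in\Theta_n$. All bounds and limits are uniform over $\Theta_n$, and we drop the subscript $\theta$ from $\Phi$ and $w$.

Multiplying $w$ by $e^{-\lambda^2/4}$ does not change the estimator, and we do so. We have $\tau_\theta/\tau\to1$, and $f_\theta/f\to1$ uniformly on $[0,\tau]$. Hence $w$ is supported in $[\sigma_0\tau,\sigma_1\tau]$ for fixed $0<\sigma_0<\sigma_1<1$, and

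$$
\sup_{s\ge0}\big|\sqrt{mf(s)}\,w(s)-e^{-\lambda^2/4}\chi(s/\tau)\big|\to0,\qquad \epsilon_m:=\sup|w|\to0.\tag{7}
$$

The second limit uses Lemma A.1(d).

Call an $L^2(\mathbb R)$-valued function $X$ of one record *admissible* if, for all $q\ge2$ and $g\in L^2(\mathbb R)$,

$$
m\,\mathbf E|\langle g,X\rangle|^q\le C_q\|g\|^q,\qquad m\,\mathbf E\|X\|^q\le C_q\,\tau\,\epsilon_m^{q-2}.\tag{8}
$$

This property is preserved by addition and by centering. Write $\eta(u)=\beta_0+b\,\mathbf x^\top u$. The *chart at a unit vector $u_0$* is the map

$$
u(\mathbf s)=\frac{u_0+h\mathbf s/b}{\|u_0+h\mathbf s/b\|},\qquad\mathbf s\perp u_0,\quad\|\mathbf s\|\le1 .
$$

**Lemma A.3.** *The vector $\Phi(y)$ is admissible. So are all partial derivatives of order $0,1,2,3$ of $\mathbf s\mapsto\bar\Phi(\eta(u(\mathbf s)))$, uniformly in $u_0$ and $\mathbf s$, and so is $A=h\bar\Phi'(\eta(u^*))$.*

**Lemma A.4.** *Let $X,X'$ be centered and admissible, with block sums $R_j,R_j'$. For $q\ge2$,*

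$$
\Big\|\sum_j\big(\langle R_j,R_j'\rangle-\mathbf E\langle R_j,R_j'\rangle\big)\Big\|_q\le C_q\sqrt N,\qquad\Big\|\sum_j\langle g,R_j\rangle\Big\|_q\le C_q\sqrt K\,\|g\| .
$$

*Furthermore, $\mathrm{Var}\big(\sum_j\sum_{i\in G_j}\langle R_j-X_i,A_i\rangle^2\big)\le CN$.*

From now on, $X(u)$ denotes the centered version of $\Phi(y)-\bar\Phi(\eta(u))$, and $R_j(u)$ denotes its block sums.

**Lemma A.5.** *(i) If the angle $\alpha$ between $u$ and $u^*$ satisfies $b\alpha/h\to r\in[0,\infty]$, then*

$$
\frac m\tau\,\mathbf E\langle\Phi(y),\bar\Phi(\eta(u))\rangle\to H(r):=\int_0^1\chi^2(\sigma)\int\widehat k^2\,e^{-\mathcal E(1+r^2\sigma^\rho/2)}\,\frac{d\omega}{2\pi}\,d\sigma,
$$

*where $H(\infty)=0$.*

*(ii) $\dfrac{m^2}{\tau}\,\mathbf E\langle X_1(u^*),A_2\rangle^2\to\Gamma$.*

**Step 1: uniform concentration.** The law of $\eta(u)$ does not depend on $u$. Hence the block residuals in (3) have a common mean $\bar R$ that does not depend on $u$, and

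$$
D(u)=\sum_j\|R_j(u)+\bar R\|^2 .
$$

The $\chi^2$-divergence of the law of $\eta(u)$ from that of $\eta^*$ is $O(\|\theta-\theta^*\|^2)$. By Cauchy–Schwarz and (8),

$$
\|\bar R\|\le C\sqrt m\,\|\theta-\theta^*\|\le CK^{-1/2}\log N.\tag{9}
$$

By Lemmas A.3 and A.4, in every chart, $D-\mathbf ED$ and its derivatives up to order three have $L^q$ norm at most $C_q\sqrt N$ at each point. Morrey's inequality bounds the $C^2$ norm on the unit ball of $\mathbb R^{d-1}$ by a constant times the $W^{3,q}$ norm, for $q>d-1$. So the $C^2$ norm of $D-\mathbf ED$ in a given chart exceeds $N^{3/4}$ with probability $O(N^{-q/4})$.

Cover the sphere by $O(h^{1-d})=O(N^{d-1})$ charts, one of them at $u^*$. Take $q$ large and use a union bound together with Lemma A.2. We obtain an event $\mathcal G$ of probability $1-O(N^{-4})$ on which $\widetilde\theta\in\Theta_n$ and all these $C^2$ norms are at most $N^{3/4}$, for all $\theta\in\Theta_n$.

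**Step 2: linearization.** The only term of $\mathbf ED(u)$ that depends on $u$ is $-2Km\,\mathbf E\langle\Phi(y),\bar\Phi(\eta(u))\rangle$. Along any sequence as in Lemma A.5(i),

$$
N^{-1}\{\mathbf ED(u)-\mathbf ED(u^*)\}\to2\{H(0)-H(r)\},
$$

which is positive for $r>0$. Thus, on $\mathcal G$, the minimizer lies in the chart at $u^*$, with coordinate $\widehat{\mathbf s}=o(1)$.

In that chart, $\mathbf ED/N$ has bounded derivatives of orders one to three, by (8) and Cauchy–Schwarz. By the Arzelà–Ascoli theorem, its Hessian converges uniformly to that of

$$
2\{H(0)-H(\|\mathbf s\|)\}=B\|\mathbf s\|^2+O(\|\mathbf s\|^4).
$$

The first-order condition now gives, on $\mathcal G$,

$$
\widehat{\mathbf s}=-\big(2BI+o(1)\big)^{-1}\,\nabla D_{\widetilde\theta}(0)/N,\tag{10}
$$

with a deterministic bound on the $o(1)$ term. The same separation and Hessian bounds show that the minimizer over a grid of mesh $o(h)$ is within a constant multiple of the mesh of $\widehat u$. This justifies §2.2.

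**Step 3: the gradient.** Put $z_i=\mathbf x_i^\top u^*$ and $W_i=\mathbf x_i-z_iu^*$, and evaluate $X_i$ and $R_j$ at $u^*$. Then

$$
\nabla D(0)=-2\sum_j\sum_{i\in G_j}\langle R_j+\bar R,A_i\rangle\,W_i .
$$

The coefficients and $\widetilde\theta$ are functions of $(z_i,y_i)_{i\le n}$, and the $W_i$ are independent of these variables. Therefore

$$
\nabla D_{\widetilde\theta}(0)=-2\sqrt{U_{\widetilde\theta}}\;\mathbf Z,\qquad U_\theta=\sum_j\sum_{i\in G_j}\langle R_j+\bar R,A_i\rangle^2,
$$

where $\mathbf Z\sim N(0,I_d-u^*u^{*\top})$ is independent of $(z_i,y_i)_{i\le n}$.

By the triangle inequality, $|\sqrt U-\sqrt{U'}|\le\sqrt{U''}+\sqrt{U'''}$, where

$$
U'=\sum_j\sum_{i\in G_j}\langle R_j-X_i,A_i\rangle^2,\qquad U''=\sum_i\langle X_i,A_i\rangle^2,\qquad U'''=\sum_i\langle\bar R,A_i\rangle^2 .
$$

Lemmas A.4 and A.5 give $\mathbf EU'=(\Gamma+o(1))N$ and $\mathrm{Var}\,U'\le CN$. From (8) and (9) we get $\mathbf EU''\le CN\epsilon_m^2$, $\mathrm{Var}\,U''\le CN$ and $\mathbf EU'''\le C\log^2N$. Since $|\Theta_n|=O(\log^2N)$, it follows that

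$$
\max_{\theta\in\Theta_n}\big|\sqrt{U_\theta/N}-\sqrt\Gamma\big|\to0\quad\text{in }L^2 .
$$

Next, $\widehat\beta-\beta^*=h\widehat{\mathbf s}+O(h^2\|\widehat{\mathbf s}\|^2+|\widetilde b-b^*|)$ on $\mathcal G$, and $\mathbf E|\widetilde b-b^*|^2=O(1/n)=o(h^2/N)$. Off $\mathcal G$ the error is bounded, and $N/h^2=O(N^3)$. With (10), we conclude that

$$
\frac{\sqrt N}{h}\,(\widehat\beta-\beta^*)-\frac{\sqrt\Gamma}{B}\,\mathbf Z\to0\quad\text{in }L^2 .
$$

By (6), $B^2N/(\Gamma h^2)\sim\mathrm{eff}\cdot K\mathcal I_m$. This proves both limits.

**Step 4: efficiency.** Cauchy–Schwarz gives $\mathrm{eff}\le1$. The Fourier transforms of the permitted kernels $k$ are uniformly dense in the real even functions of $C_0(\mathbb R)$. They can therefore approximate $(1-e^{-\mathcal E})^{-1/2}$ in $L^4$ of the finite measure $\mathcal Ee^{-\mathcal E}(1-e^{-\mathcal E})\,d\omega$. Letting also $\chi\uparrow1$ on $(0,1)$, both $B$ and $\Gamma$ tend to $\gamma(\lambda)/(1+\rho)$. Hence $\mathrm{eff}\to1$. ∎

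## B Proof of Theorem 2

### B.1 Reduction to Fisher information

Draw $\pi^*$ uniformly among the block-structured permutations. A block then reveals its predictors and the multiset of its responses. In this section $(\eta_i,y_i)$ denote the true linear predictors and the correctly paired responses, and $\mu_i=\psi'(\eta_i)$. Let $\Pi$ denote conditional expectation given $\eta_1,\dots,\eta_m$ and the multiset $\{y_1,\dots,y_m\}$.

The observed score is the conditional expectation of the complete-data score. For a unit vector $e\perp\beta^*$, the variables $e^\top\mathbf x_i$ are standard normal and independent of all $(\eta_i,y_i)$. The score in direction $e$ is thus $\sum_i(e^\top\mathbf x_i)\,\Pi(y_i-\mu_i)$, and

$$
J_m=\mathbf E\,\iota_m(\eta_1),\qquad\iota_m(\eta):=m\,\mathbf E\big[\{\Pi(y_1-\mu_1)\}^2\,\big|\,\eta_1=\eta\big]\le m\,v(\eta).\tag{11}
$$

Parametrize part of the sphere by $\beta(\mathbf s)=\mathbf s+(b^{*2}-\|\mathbf s\|^2)^{1/2}u_0$ with $\mathbf s\perp u_0$. Give the $d-1$ coordinates of $\mathbf s$ independent priors with density $r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$. This prior has Fisher information $\pi^2/r^2$. The van Trees inequality [16] bounds the Bayes risk for each coordinate below by the reciprocal of the sum of the prior information and the average model information. Hence, for all small $r$,

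$$
\mathcal R(K,m)\ge\frac{d-1}{KJ_m(1+Cr^2)+\pi^2/r^2}.\tag{12}
$$

It suffices to prove $J_m\le(1+o(1))\mathcal I_m$. Then (12) with $r=\mathcal I_m^{-1/4}$ gives the lower bound on $\mathcal R$, and Theorem 1 gives the upper bound. That upper bound and (12) in turn force $J_m\ge(1-o(1))\mathcal I_m$.

### B.2 Moving a score between records

**Lemma B.1.** *Let $Y_1,\dots,Y_\ell$ be independent, with mutually absolutely continuous laws satisfying $\int(dP_i/dP_j)^2\,dP_j\le\Lambda$ for all $i,j$. Let $\Pi$ be conditional expectation given their multiset. For a signed measure $Q\ll P_1$ of total mass zero, put $Q_j=(dQ/dP_j)(Y_j)$, and assume that $[Q]:=\max_j\|Q_j\|_2$ is finite. Then, for all $i,j$ and an absolute constant $C$,*

$$
\|\Pi Q_i\|_2\le C\Lambda[Q]/\sqrt\ell,\qquad\|\Pi(Q_i-Q_j)\|_2\le C\Lambda[Q]/\ell .
$$

*Proof.* The case $\ell\le2$ is trivial. Fix $i$ and put $\Delta_j=1-(dP_i/dP_j)(Y_j)$. When a product of measures is integrated against a symmetric function, the order of its factors is irrelevant. The polynomial identity

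$$
QP_jP_l=P_iQP_l+P_i(P_j-P_i)Q+Q(P_j-P_i)(P_l-P_i)
$$

therefore gives, for distinct $i,j,l$,

$$
\Pi Q_i=\Pi\big(Q_j+\Delta_jQ_l+Q_i\Delta_j\Delta_l\big).
$$

Average over $(j,l)$. All factors are centered and $\|\Delta_j\|_2^2\le\Lambda$. In each of the last two terms, summands with different sets $\{j,l\}$ are orthogonal. Their averages thus have norm $O(\Lambda[Q]/\ell)$.

The average of the first term is within $O([Q]/\ell)$ of $\bar Q=\ell^{-1}\sum_jQ_j$. So $\|\Pi(Q_i-\bar Q)\|_2\le C\Lambda[Q]/\ell$. Both claims follow, because $\bar Q$ does not depend on $i$ and $\|\bar Q\|_2\le[Q]/\sqrt\ell$. ∎

We apply the lemma, conditionally on the linear predictors, to a subset of the block that contains record 1. This is legitimate because revealing the responses outside the subset can only increase the norm of a conditional expectation.

For a first bound, take the records with $|\eta_j-\eta|\le\delta$, where $\eta=\eta_1$, and put $v_*=\max_{|s|\le3\delta}v(\eta+s)$. In the family (2),

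$$
\Big(\frac{dP_{\eta'}}{dP_{\eta''}}\Big)^2dP_{\eta''}=e^{\psi(2\eta'-\eta'')-2\psi(\eta')+\psi(\eta'')}\,dP_{2\eta'-\eta''}.
$$

Hence $\Lambda\le e^{4\delta^2v_*}$, and $Q=(y-\mu_1)P_\eta$ satisfies $[Q]^2\le e^{\delta^2v_*}(v_*+\delta^2v_*^2)$. If $\ell-1\sim\mathrm{Bin}(m-1,q)$, then for any set $\mathcal A$ of positive integers,

$$
\mathbf E[\ell^{-1}\mathbb I(\ell\in\mathcal A)]=\frac{\mathbf P(\mathrm{Bin}(m,q)\in\mathcal A)}{mq}.\tag{13}
$$

We obtain

$$
\iota_m(\eta)\le\frac{C\,v_*\,e^{C\delta^2v_*}}{\mathbf P(|\eta_2-\eta|\le\delta)}.\tag{14}
$$

### B.3 The sharp constant

To improve on (14), we distribute the score of record 1 almost optimally among its neighbors. The next lemma, proved in Appendix D, does this in the Gaussian limit. Write $p_s=\varphi(\cdot-s)$.

**Lemma B.2.** *For each $\varepsilon>0$, there are $L<\infty$ and a continuous function $\Psi$ on $[-L,L]\times\mathbb R$ with $|\Psi(s,\xi)|\le C(1+|\xi|)$ and $\int\Psi(s,\xi)p_s(\xi)\,d\xi=0$ for all $s$, such that*

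$$
\int_{-L}^L\Psi(s,\xi)p_s(\xi)e^{-\lambda s}ds=\xi\varphi(\xi),\qquad\int_{-L}^L\!\int\Psi^2(s,\xi)p_s(\xi)e^{-\lambda s}\,d\xi\,ds\le\gamma(\lambda)+\varepsilon .
$$

We claim that, whenever $t=t(\eta)\to\infty$ and $mf(t)\to\infty$,

$$
\limsup\ \frac{f(t)\,\iota_m(\eta)}{v(\eta)}\le\gamma(\lambda).\tag{15}
$$

Condition on $\eta_1=\eta$. Put $s_j=\sqrt{v(\eta)}\,(\eta_j-\eta)$ and $\xi_j=(y_j-\mu_1)/\sqrt{v(\eta)}$. Use the subset of records with $|s_j|\le L$, relabeled $1,\dots,\ell$. Let $Z_L=\int_{-L}^Le^{-\lambda s}ds$. Lemma A.1(b) and (c) give three facts, with errors uniform in $|s|\le L$:

* $\ell-1\sim\mathrm{Bin}(m-1,q)$ with $q\sim Z_Lf(t)$.
* Given $\ell$, the variables $s_2,\dots,s_\ell$ are i.i.d. with density $(1+o(1))e^{-\lambda s}/Z_L$.
* Given $s_j=s$, the law of $\xi_j$ has density $\mathcal L_s(\xi)=e^{s\xi-s^2/2+o(1)}$ relative to that of $\xi_1$.

In particular, $\Lambda=O(1)$. Let $\widetilde\Psi(s,\cdot)$ be $\Psi(s,\cdot)$ centered under the law of $\xi_j$ given $s_j=s$, so that $\widetilde\Psi=\Psi+o(1)$. For $\ell\ge2$, define

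$$
G=\frac{Z_L}{\ell-1}\sum_{j=2}^\ell\widetilde\Psi(s_j,\xi_j),\qquad\Delta(\xi)=\xi-\frac{Z_L}{\ell-1}\sum_{j=2}^\ell\widetilde\Psi(s_j,\xi)\,\mathcal L_{s_j}(\xi).
$$

Condition on the $s_j$. The second inequality of Lemma B.1 moves each summand of $G$ to record 1, which gives $\|\Pi(\xi_1-\Delta(\xi_1)-G)\|_2\le C/\ell$. The variable $\Delta(\xi_1)$ is centered, so the first inequality applies to it. Thus

$$
\|\Pi\xi_1\|_2\le\|G\|_2+\frac C\ell+\frac C{\sqrt\ell}\,\big\|\Delta(\xi_1)e^{L|\xi_1|/2}\big\|_2 .
$$

Now average the square over the $s_j$. By the identity in Lemma B.2, for fixed $\xi$ the variable $\Delta(\xi)$ has mean $o(1)e^{C|\xi|}$ and variance at most $Ce^{C|\xi|}/\ell$. The exponential moments of $\xi_1$ are bounded, so the last term is $o(\ell^{-1/2})$ in mean square as $t,\ell\to\infty$. Also $(\ell-1)\,\mathbf E[G^2\mid\ell]\le Z_L(\gamma(\lambda)+\varepsilon)+o(1)$. Hence

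$$
\ell\;\mathbf E[(\Pi\xi_1)^2\mid\ell]\le Z_L(\gamma(\lambda)+2\varepsilon)
$$

for large $t$ and $\ell$. By Lemma B.1, the left side is bounded for all $\ell$. Since $mq\to\infty$ and $\varepsilon$ is arbitrary, (13) yields (15).

### B.4 Integration over the linear predictor

Apply (14) with half-width $(1+v(\eta))^{-1/2}$. The denominator is then at least a constant times this half-width times the density of $\eta_1$ at $\eta$. By Lemma A.1(a), any range of $\eta$ therefore contributes at most $C\int(1+v)^{3/2}d\eta$ to $J_m$. Fix $\delta\in(0,1/2)$ and split the expectation in (11) as follows.

| Range | Contribution to $J_m$ | Reason |
|---|---|---|
| $\eta<\beta_0^*-b^*\sqrt{2\log m}$ | $O(1)$ | $\iota_m\le mv\le Cm$ |
| remaining $\eta<0$ | $O(\sqrt{\log m})$ | (14) |
| $T/\tau\in[0,\delta]\cup[1-\delta,1+\delta]$ | at most $C\delta\tau v_m$ | (14) |
| $T/\tau\in(\delta,1-\delta)$ | at most $(\gamma(\lambda)+o(1))\int_0^\tau\bar v\,dt$ | (15), Lemma A.1(d) |
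| $T/\tau>1+\delta$ | $o(v_m^{3/2})$ | $\iota_m\le mv$, Lemma A.1(d) |

By (6), $\limsup J_m/\mathcal I_m\le1+C\delta$. Letting $\delta\to0$ completes the proof. ∎

## C Proof of Theorem 3

*Upper bound.* By symmetry and the strict monotonicity of the mean function, $\mathbf E[\mathbf xy^*]=c_0\beta^*$, where $c_0>0$ depends only on $\theta^*$. The estimator

$$
\frac1{c_0Km}\sum_{j=1}^K\Big(\sum_{i\in G_j}\mathbf x_i\Big)\Big(\sum_{i\in G_j}(y_i-\mathbf Ey)\Big)
$$

is unbiased. Its mean squared error is $O(1/K)$, because $\mathbf x$ and $y$ have finite fourth moments.

*Lower bound in case (a).* The derivations of (12) and (14) did not use (V). By (12) with $r$ fixed, it suffices to bound $J_m$ uniformly in $m$.

Write $z=(\eta-\beta_0^*)/b^*$. For bounded $z$, (14) with $\delta=1/4$ gives $\iota_m\le C$. For large $|z|$, take $\delta=10b^*\log|z|/|z|$. On the $z$-scale, the window contains the points shifted toward the origin by between $5\log|z|/|z|$ and $10\log|z|/|z|$. At these points the normal density is at least $c|z|^5\varphi(z)$. Hence

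$$
\mathbf P(|\eta_2-\eta|\le\delta)\ge cz^4\varphi(z).
$$

By assumption, $v_*\le z^2$ and $\delta^2v_*=o(\log|z|)$. So (14) gives $\iota_m(\eta)\varphi(z)\le|z|^{-2+o(1)}$ uniformly in $m$, which is integrable at infinity.

*Lower bound in case (b).* For Gamma response, replace $y_1-\mu_1$ in the definition of $\iota_m$ by the score in $\eta$, a multiple of $y_1e^{-\eta_1}-1$. This is a scale family, so $\Lambda$ and $[Q]$ depend only on differences of linear predictors. They are bounded when these differences are at most $1/2<\log2$. Thus (14) holds with a constant numerator for $\delta\le1/4$, and the preceding argument applies.

A negative binomial response arises by drawing a Poisson variable whose mean is a Gamma response. This can be done after shuffling, so the lower bound carries over. ∎

## D Proofs of technical lemmas

*Proof of Lemma A.1.* (a) Since $y\ge0$ and $P_\eta$ is stochastically increasing, $\mathbf E_\eta y^2$ is increasing. So $v$ is bounded on every left half-line. With $\mu=\psi'(\eta)$,

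$$
(\log v)'=V'(\mu),\qquad d\eta=d\mu/V,\qquad dt=d\mu/\sqrt V .
$$

As $V'$ is bounded for $\eta\ge0$, the inequality in (a) follows. It bounds the cumulant generating function of $(y-\mu)/\sqrt{1+v}$ on $[-1,1]$, and hence the moments. Integrating (V) gives $V\sim a\mu^p$ and $t\sim c\mu^{1-p/2}$. It also gives $\eta\sim\mu^{1-p}/(a(1-p))$ for $p<1$, and $\eta\sim a^{-1}\log\mu$ for $p=1$. These relations imply the rest of (a).

(b) We have $(\log f_\theta)'=-z/(b\sqrt v)-V'/(2\sqrt V)$. Apply (a).

(c) The first limit follows from $(v^{-1/2})'=-V'/(2\sqrt V)\to0$. The ratio in that limit is the second derivative of $s\mapsto\log\mathbf E_\eta e^{s\xi}$, which gives the second. Since $y/\mu\to1$ in probability, $S-T=\int_\mu^yV^{-1/2}=\xi+o_{\mathbf P}(1)$ with probability tending to one.

For $T,T'\ge0$, Chernoff's bound for the event that $S$ lies beyond $T'$ has exponent

$$
\mathrm{KL}(P_{\eta'}\,\|\,P_\eta)=\int_T^{T'}\!\int_T^{t_1}\sqrt{\bar v(t_1)/\bar v(t_2)}\;dt_2\,dt_1,\qquad t(\eta')=T' .
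$$

As $\bar v(t)\asymp(1+t)^\rho$, this is at least $c(T'-T)^2$ when $T'\ge T/2$. For $0\le T'<T/2$, use the bound at $T/2$. For $\eta<0$, use stochastic domination by $P_0$.

(d) Let $z_m=(\eta_m-\beta_0^*)/b^*$. The definition of $\eta_m$ ensures that

$$
\log(mf(\tau))=\log m-\tfrac12z_m^2-\tfrac12\log v_m+O(1)=o(z_m).
$$

Here we used $\log v_m\sim a\eta_m$ for $p=1$, and $\log v_m=O(\log\eta_m)$ otherwise. Since $\tau\ge c\sqrt{v_m}$, the points $t=(1\pm\delta)\tau$ satisfy $|z-z_m|\ge c\delta$. For $0\le t\le(1-\delta)\tau$, it follows that $mf(t)\ge c\,mf(\tau)e^{c\delta z_m}\to\infty$.

For $z\ge z_m$ we have $v\le v_me^{C(z-z_m)}$. The expectation in (d) is therefore at most

$$
m\varphi(z_m)\,v_m\int_{c\delta}^\infty e^{-(z_m-C)s}\,ds\le C\,mf(\tau)\,v_m^{3/2}e^{-c\delta z_m}=o(v_m^{3/2}).\qquad∎
$$

*Proof of Lemma A.2.* Let $q$ be the difference of two distinct normal densities, or a derivative of the $N(\beta_0,b^2)$ density in a nonzero direction of $\theta$. In either case $q$ has at most two sign changes. By the variation diminishing property of the kernel $e^{y\eta}$ [17], the number of real zeros of $y\mapsto\int e^{y\eta-\psi(\eta)}q(\eta)\,d\eta$ is at most the number of sign changes of $q$. So this function cannot vanish on the infinite support of $\nu$.

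The map $\theta\mapsto F_\theta$ is continuously differentiable in the supremum norm. We have just shown that it is injective with injective derivative. Compactness gives $\|F_\theta-F_{\theta^*}\|_\infty\ge c\|\theta-\theta^*\|$ on $\Theta$. With $\widehat F_n$ the empirical distribution function, it follows that

$$
\|\widetilde\theta-\theta^*\|\le C\|\widehat F_n-F_{\theta^*}\|_\infty+Cn^{-1/2}.
$$

The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbf P(\sqrt n\|\widehat F_n-F_{\theta^*}\|_\infty>r)\le2e^{-2r^2}$, finishes the proof. ∎

*Proof of Lemma A.3.* Fix $u$ and write $\eta=\eta(u)$, $z'=\mathbf x^\top u$ and $W'=\mathbf x-z'u$. Given $\mathbf x$, draw $y'\sim P_\eta$, with associated variables $S'$ and $T'$.

Differentiate under the integral, and apply Cauchy–Schwarz and the moment bounds of Lemma A.1(a). For $l\le3$ and $q\ge2$, this gives

$$
|\langle g,\bar\Phi^{(l)}(\eta)\rangle|^q\le C(1+v(\eta))^{lq/2}\,\mathbf E_\eta|\langle g,\Phi(y')\rangle|^q,
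$$

and the same bound holds for norms. The first derivatives of $\mathbf s\mapsto\eta(u(\mathbf s))$ are $O(h\|W'\|)$, because those of $u(\mathbf s)$ are tangent to the sphere. The higher derivatives are $O(h^2\|\mathbf x\|)$. By the chain rule, it suffices to prove (8) for $\Phi(y')$ with an extra weight

$$
\Omega=\big(1+\|W'\|+h|z'|+h\sqrt{v(\eta)}\big)^r
$$

inside the expectations, for each fixed $r$.

The vector $W'$ is independent of $(z',y')$. If $T'=t\ge0$ and $0\le s\le\tau$, Lemma A.1(a) gives $h|z'|\le Ch\sqrt{\bar v(t)}\le C(1+|t-s|)$. By Lemma A.1(b) and (c),

$$
\mathbf E[\Omega\,\mathbb I(s\le S'\le s+1)]\le C\int_0^\infty f_\theta(t)(1+|t-s|)^re^{-c(t-s)^2}dt+Ce^{-cs^2}\le Cf(s).\tag{16}
$$

The term $e^{-cs^2}$ accounts for $\eta<0$. On the event in (16),

$$
|w(S')|^q\le\frac{C\epsilon_m^{q-2}}{mf(s)},\qquad\|\Phi(y')\|\le C|w(S')|,\qquad|\langle g,\Phi(y')\rangle|\le C|w(S')|\,\|g\|_{L^2[s-C,s+C]}.
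$$

Summing over the integers $s\in[0,\tau]$ proves (8). The argument is unchanged if, with $\Phi$ fixed, the parameter in $\eta(u)$ is replaced by any point on the segment from $\theta$ to $\theta^*$. In particular, it covers $\Phi(y)$. ∎

*Proof of Lemma A.4.* We use the Rosenthal–Burkholder inequality [18]. For martingale differences $d_i$ in a Hilbert space and $q\ge2$,

$$
\mathbf E\Big\|\sum d_i\Big\|^q\le C_q\Big\{\mathbf E\Big(\sum\mathbf E_{i-1}\|d_i\|^2\Big)^{q/2}+\sum\mathbf E\|d_i\|^q\Big\}.\tag{17}
$$

Together with (8), it gives the second bound at once. It also shows that the partial sums $M_i=X_1+\dots+X_i$, $i\le m$, satisfy $\mathbf E\|M_i\|^q\le C\tau^{q/2}$.

For the first bound, polarization reduces the claim to $X'=X$. Write

$$
\|R_1\|^2-\mathbf E\|R_1\|^2=\sum_i(\|X_i\|^2-\mathbf E\|X_i\|^2)+2\sum_i\langle X_i,M_{i-1}\rangle .
$$

By (8), $\mathbf E_{i-1}|\langle X_i,M_{i-1}\rangle|^q\le C\|M_{i-1}\|^q/m$ for all $q\ge2$. So (17) bounds the $L^q$ norm of both sums by $C\sqrt\tau$. Applying (17) across the independent blocks gives $C\sqrt{K\tau}$.

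For the variance, consider one block and write

$$
\sum_i\langle R_1-X_i,A_i\rangle^2=\sum_{i\ne j}\langle X_j,A_i\rangle^2+\sum_{i,j,l\text{ distinct}}\langle X_j,A_i\rangle\langle X_l,A_i\rangle .
$$

By (8), each of the quantities

$$
m^2\mathbf E\langle X_1,A_2\rangle^4,\qquad m^3\mathbf E\langle X_1,A_2\rangle^2\langle X_1,A_3\rangle^2,\qquad m^3\mathbf E\langle X_1,A_3\rangle^2\langle X_2,A_3\rangle^2
$$

is at most $Cm\,\mathbf E(\|X\|^4+\|A\|^4)\le C\tau$. This bounds the variance of the first sum, which is a U-statistic of order two.

In the second sum, each term is conditionally centered in record $j$ and in record $l$. Two terms are therefore uncorrelated unless they share the set $\{i,j,l\}$ or the set $\{j,l\}$. Pairs of the first kind contribute $O(\tau)$ by Cauchy–Schwarz. The operator $\mathbf A=m\,\mathbf E[A\otimes A]$ has bounded norm by (8). The remaining pairs thus contribute at most

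$$
Cm^2\,\mathbf E\langle X_1,\mathbf AX_2\rangle^2\le Cm\,\mathbf E\|X\|^2\le C\tau .
$$

Summing over blocks gives $CN$. ∎

*Proof of Lemma A.5.* Let $\varepsilon,\varepsilon',\varepsilon''$ denote independent standard normal variables.

(i) Given $\mathbf x$, draw $y'\sim P_{\eta(u)}$ independently of $y$. The expectation equals $\mathbf E[w(S)w(S')\kappa(S-S')]$, where $\kappa=k*k$ has compact support. By (7) and Lemma A.1(b), for $t\ge0$,

$$
mf(t)\,|w(S)w(S')\kappa(S-S')|\le Ce^{C|S-t|}\,\mathbb I(\sigma_0\tau\le S\le\sigma_1\tau).\tag{18}
$$

By Lemma A.1(c), this bound is uniformly integrable given $T=t$. The same lemma shows that the event $T\notin[0,\tau]$ contributes $o(1)$, where for $T<0$ we use (18) with $t=0$. By dominated convergence, it remains to compute the limit given $T=\sigma\tau$, for fixed $\sigma\in(0,1)$.

There, with $v=v(\eta^*)$ and $z=\mathbf x^\top u^*$, we have $h\sqrt v\to\sigma^{\rho/2}$, $z/(b\sqrt v)\to\lambda$, and

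$$
\sqrt v\,(\eta(u)-\eta^*)=b\sqrt v\,\{\varepsilon''\sin\alpha-(1-\cos\alpha)z\}+o(1).
$$

If $r=\infty$, this diverges in absolute value, in probability. For $\alpha\le\pi/2$ its standard deviation diverges, and for $\alpha>\pi/2$ the term in $z$ dominates. Then $|S'-S|\to\infty$ in probability, and the limit is zero.

If $r<\infty$, put $r_\sigma=r\sigma^{\rho/2}$. By Lemma A.1(c),

$$
(S-T,\,S'-T)\Rightarrow(\varepsilon,\widetilde\varepsilon),\qquad\widetilde\varepsilon=\varepsilon'+r_\sigma\varepsilon''-\lambda r_\sigma^2/2 .
$$

By (7) and Lemma A.1(b), $mf(T)$ times the conditional expectation tends to

$$
\chi^2(\sigma)\,e^{-\lambda^2/2}\,\mathbf E\big[e^{\lambda(\varepsilon+\widetilde\varepsilon)/2}\kappa(\varepsilon-\widetilde\varepsilon)\big]=\chi^2(\sigma)\int\widehat k^2\,e^{-\mathcal E(1+r_\sigma^2/2)}\,\frac{d\omega}{2\pi}.
$$

The equality follows from Fourier inversion and the Gaussian moment generating function. Integrating over $\sigma$ gives $H(r)$.

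(ii) Put $\mathcal C(g)=m\,\mathbf E\langle g,X(u^*)\rangle^2$, so that $\mathcal C(g)\le C\|g\|^2$. We need the limit of $(m/\tau)\,\mathbf E\,\mathcal C(A)$.

Integrating the bounds in the proof of Lemma A.3 along the segment from $\theta^*$ to $\theta$ gives

$$
m\,\mathbf E\langle g,\bar\Phi(\eta(u^*))-\bar\Phi(\eta^*)\rangle^2\le Ch^{-4}\|\theta-\theta^*\|^2\|g\|^2=o(\|g\|^2).
$$

Hence $\mathcal C(g)=m\,\mathbf E\,\mathrm{Var}(\langle g,\Phi(y)\rangle\mid\eta^*)+o(\|g\|^2)$.

Fix $\sigma\in(0,1)$ and put $t=\sigma\tau$. For fixed $g$ with compact support, $\langle g(\cdot-t),\Phi(y)\rangle=w(S)(g*k)(S-t)$. Condition on $T=t+s$ and use dominated convergence, with dominating function $Ce^{C|s|-cs^2}$. The event $T<0$ is negligible as before. We obtain

$$
\begin{aligned}
\mathcal C(g(\cdot-t))&\to\chi^2(\sigma)\,e^{-\lambda^2/2}\int e^{-\lambda s}\,\mathrm{Var}\big(e^{\lambda(s+\varepsilon)/2}(g*k)(s+\varepsilon)\big)\,ds\\
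&=\chi^2(\sigma)\int|\widehat g|^2\,\widehat k^2\,(1-e^{-\mathcal E})\,\frac{d\omega}{2\pi}.
\end{aligned}\tag{19}
$$

Since $\mathcal C$ is a uniformly bounded quadratic form, (19) extends to all $g\in L^2$, and to sequences converging to $g$ in $L^2$.

Next, $A=h\,\mathbf E_\eta[(y'-\psi'(\eta))\Phi(y')]$ with $\eta=\eta(u^*)$. It is a function of $T'=t(\eta)$, which has density $f_\theta$. At $T'=t$, Lemma A.1 and (7) give

$$
\sqrt{mf_\theta(t)}\,A(t+\cdot)\to g_\sigma:=e^{-\lambda^2/4}\chi(\sigma)\,\sigma^{\rho/2}\,\mathbf E\big[\varepsilon e^{\lambda\varepsilon/2}k(\cdot-\varepsilon)\big]\quad\text{in }L^2(\mathbb R),
$$

and $|\widehat g_\sigma|^2=\chi^2(\sigma)\,\sigma^\rho\,\widehat k^2\,\mathcal Ee^{-\mathcal E}$.

Finally, $\|A\|^2\le Ch^2v(\eta)\,\mathbf E_\eta w^2(S')$. As in (18), this shows that $mf_\theta(T')\|A\|^2$ is bounded for $T'\in[0,\tau]$, and that the other values of $T'$ contribute $o(1)$. Inserting $g_\sigma$ into (19) and integrating over $\sigma$ gives $\Gamma$. ∎
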